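# THE MEMORY PRICE OF ONLINE CHECKPOINTING WITH NONUNIFORM STEP COSTS AND MULTISTAGE STORAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adjoint calculation needs the states of a forward integration in reverse order. With adaptive time stepping, checkpoints must be placed before the number of time steps and their costs are known. We determine, up to constant factors, how much additional memory compensates for this lack of knowledge in the worst case. All states are assumed to have the same size, and the effort of computing a schedule is not counted. If access to checkpoints is free, we give an online algorithm with $5c$ checkpoints that is never slower than the optimal offline schedule with $c$ checkpoints, for arbitrary step costs and any number of steps. The factor 5 cannot be replaced by $1+o(1)$. For storage hierarchies with limited capacities, write and read costs, and one free level, multiplying all capacities by $O(\log(2/\varepsilon))$ yields a runtime within a factor $1+\varepsilon$ of the offline optimum. If every step cost differs from every combined write and read cost by a known relative margin $\delta$, a factor $O(\log(2/\delta))$ removes the gap completely. Both logarithmic orders are optimal, even for randomized algorithms.

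**Key words.** online checkpointing, multistage checkpointing, calculation of adjoints, nonuniform step costs, resource augmentation

**AMS subject classifications.** 65Y20, 68W27, 68W40

## 1. Introduction.

The adjoint of a time-dependent simulation consumes the forward states from the last to the first. In large applications such as flow control, only a few states fit into memory, and the others must be recomputed from checkpoints. With adaptive time stepping, the calculation has the form

**for** $i=1,2,\ldots$
  $x_i=F_i(x_{i-1})$
  **if** the stopping criterion holds, **then** set $l=i$ and leave the loop
**for** $i=l,l-1,\ldots,0$
  perform the adjoint step that requires $x_i$

The number $l$ is not known in advance. Neither is the cost $w_i$ of evaluating $F_i$, which may depend, for example, on the number of Newton iterations. An offline schedule is planned with full knowledge of these data. An online algorithm has to decide during the first loop which states to keep.

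For uniform step costs and free access to the checkpoints, the binomial schedules of Griewank and Walther [9] are optimal offline. Nonuniform step costs can be handled offline by dynamic programming [10]; see [5] for further heterogeneous models. Multistage checkpointing, in which some checkpoints reside on slower devices, was studied by Stumm and Walther [16]. For uniform step costs, optimal offline schedules are given in [2] for two storage levels and in [11] for general hierarchies.

Much less is known online. For uniform step costs and $c$ free checkpoints, Stumm and Walther [17], building on [12], obtained optimal schedules for up to $\binom{c+2}{2}$ steps and a gap of at most two evaluations for up to $\binom{c+3}{3}$ steps. They named multistage online checkpointing as the next task. The algorithm of Wang, Moin, and Iaccarino [18] minimizes the largest number of evaluations of a step for every $l$. The periodic schedules of Aupy and Herrmann [1] are asymptotically optimal for uniform steps and a disk of unlimited capacity. The procedure a-revolve [13] is a heuristic, and the upper bound for dynamic tensor rematerialization [14] assumes uniform costs and $\Omega(\sqrt l)$ checkpoints. The papers [4, 7] concern a different objective, the even spacing of checkpoints. For nonuniform steps, or for several levels of limited capacity, we know of no general guarantee other than the obvious one: integrate once to learn the data, and then start again offline. This wastes a complete forward sweep.

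In this paper we show that this sweep can be saved by enlarging the memory by a factor that does not depend on the number of steps, the capacities, or the number of storage levels. We prove the following.

1. With free checkpoints and arbitrary step costs, an online algorithm with $5c$ checkpoints is never slower than the offline optimum with $c$ checkpoints (Theorem 2.1).
2. On any storage hierarchy with a free level, an online algorithm with $O(\log(2/\delta))$ times the capacities is never slower than the offline optimum, provided that step costs and access costs differ by a known relative margin $\delta$ (Theorem 2.2). Without this assumption, a factor $O(\log(2/\varepsilon))$ gives a runtime ratio of at most $1+\varepsilon$ (Corollary 2.3).
3. Additional memory is necessary. For some $\varepsilon_0>0$ and large $c$, every online algorithm with $(1+\varepsilon_0)c$ free checkpoints loses a fixed fraction of the runtime on an example with step costs 1 and 2 (Theorem 3.1). Thus the bounded gap of [17] does not extend to nonuniform steps. Moreover, the logarithms in item 2 are of optimal order (Theorem 3.2).

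Comparing an online algorithm with an offline algorithm that has less memory goes back to Sleator and Tarjan [15]. Our first algorithm merges neighboring intervals greedily, as is done for streaming histograms in [8]. The second uses rising prices, as in online allocation with production costs [6], and the matching lower bound is related to online selection with cancellation fees [3]. The main new ingredient is that extra memory in the reverse sweep can imitate checkpoints that were missed in the forward sweep. An interval that is hard to subdivide online therefore yields a saving, which pays for mistakes elsewhere.

We assume throughout that all states have the same size and that the cost of a step is known once it has been evaluated. As usual, the storage of scalar data and the computation of the schedule are not counted. Both algorithms use optimal offline costs of subintervals as a subroutine.

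Section 2 presents the two algorithms and their analysis. Section 3 contains the lower bounds. We close with a summary and open questions.

## 2. Online checkpointing.

The checkpoints are organized in finitely many levels. Level $k$ has $c_k$ checkpoints, a write cost $a_k\ge0$, and a read cost $b_k\ge0$. We call $\pi_k=a_k+b_k$ its *access cost*. Level 1 is free, i.e., $\pi_1=0$, and $c_1\ge1$. We write $\mathbf c=(c_1,c_2,\ldots)$, or simply $c$ if there is only one level. All step costs $w_i$ are positive, and $w(O)=\sum_{i\in O}w_i$.

Besides the checkpoints there is a working register that holds one state. A schedule may evaluate step $i$, which replaces $x_{i-1}$ in the register by $x_i$. It may also write the register to a checkpoint or read a checkpoint into the register.

A *reversal* of an interval of steps $I=\{p+1,\ldots,q\}$ starts with $x_p$ in the register and in a reserved checkpoint of level 1, which is never overwritten. It must *deliver* $x_q,x_{q-1},\ldots,x_{p+1}$, that is, have these states in the register in this order. No further structure is imposed. Let $f_{\mathbf c}(I)$ be the minimal cost of a reversal, where $\mathbf c$ includes the reserved checkpoint. Then $f_{\mathbf c}(\emptyset)=0$ and $f_{\mathbf c}(\{q\})=w_q$. The optimal offline cost is

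$$T_{\mathbf c}(l)=f_{\mathbf c}(\{1,\ldots,l\}).$$

The adjoint steps cost the same for all schedules and are omitted. An online algorithm learns $w_i$, and whether $i=l$, when it first evaluates step $i$. The moment at which $x_l$ is first computed is called the *turn*. We set

$$W=w_1+\cdots+w_l,\qquad X=\{1,\ldots,l-1\}.$$

The union of adjacent intervals is written $IJ$, and $Jq$ stands for $J\{q\}$. A set $O\subseteq I$ separates $I\setminus O$ into $|O|+1$ possibly empty intervals, called *gaps*. We write $f_{\mathbf c}(I\setminus O)$ for the sum of $f_{\mathbf c}$ over these gaps.

PROPOSITION 2.1 (restriction and concatenation). *For adjacent intervals $I,J$ and capacity vectors $\mathbf c,\mathbf d$ one has*

$$f_{\mathbf c}(I)+f_{\mathbf c}(J)\le f_{\mathbf c}(IJ), \tag{2.1}$$

$$f_{\mathbf c+\mathbf d}(IJ)\le f_{\mathbf c}(I)+f_{\mathbf d}(J). \tag{2.2}$$

*Proof.* Charge each operation of a reversal to the state that it computes, writes, or reads. Given a subinterval $A$, keep only the operations charged to $A$. Put the state preceding $A$ into the reserved checkpoint, and read it, at no cost, before each evaluation of the first step of $A$. Whenever the original schedule has a state of $A$ in the register or in a checkpoint, the new schedule has it in the same place. Hence the new schedule is a reversal of $A$. Taking $A=I$ and $A=J$ gives (2.1).

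For (2.2), run an optimal reversal of $I$ until the last state of $I$ is first computed. Write this state to the reserved checkpoint of $\mathbf d$, and reverse $J$ using only the checkpoints of $\mathbf d$. Then read the state back and resume the reversal of $I$. ∎

Repeated use of (2.1) yields

$$f_{\mathbf c}(I\setminus O)\le f_{\mathbf c}(I)-w(O). \tag{2.3}$$

PROPOSITION 2.2 (decomposition at the turn).

(a) *There is a set $O\subseteq X$ whose elements are assigned to distinct nonreserved checkpoints of $\mathbf c$, with access costs $\pi(o)$, such that*

$$T_{\mathbf c}(l)\ge W+\sum_{o\in O}\pi(o)+f_{\mathbf c}(X\setminus O).$$

(b) *If the states of $S\subseteq X$ are stored at the turn, the reversal can be completed with additional capacities $\mathbf d$ at the cost $f_{\mathbf d}(X\setminus S)$ plus one read of each state of $S$.*

*Proof.* (a) Take an optimal schedule. Let $O$ consist of those $o\in X$ for which a copy of $x_o$ written before the turn is read after the turn. Choose one such copy for each $o$. These copies coexist at the turn, so they occupy distinct checkpoints. Writing each of them and reading it once costs $\sum_o\pi(o)$, and the evaluations up to the turn cost at least $W$. For a gap $J$, the operations after the turn that are charged to $J$ use no earlier copy of a state of $J$. As in the preceding proof, they form a reversal of $J$.

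(b) Treat $s\in S\cup\{0\}$ in decreasing order. Read $x_s$, copy it to the reserved checkpoint of $\mathbf d$, reverse the gap following $s$, and deliver $x_s$ from the free copy. ∎

If $x_s$ is already stored in level 1, its own checkpoint can serve as the reserved one in (b).

### 2.1. Online checkpointing for arbitrary step costs.

In this subsection there is a single, free level. We abbreviate $g=f_{c+1}$ and $\hat g=f_{3(c+1)}$ and define

$$\Lambda(I)=\max\{\,g(AB)-g(A)-g(B)\;:\;AB\text{ is a prefix of }I\,\}.$$

Empty intervals are allowed, so $\Lambda\ge0$, and $\Lambda$ vanishes on single steps. If $I'$ is a prefix of $I$, then $\Lambda(I')\le\Lambda(I)$.

The quantity $\Lambda(I)$ bounds both what an offline schedule gains by a cut in $I$ and what extra memory gains without one. First, if $I=A_0A_1\cdots A_t$, then removing the pieces one at a time from the right gives

$$g(I)\le\sum_{i=0}^t g(A_i)+t\Lambda(I). \tag{2.4}$$

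Second, write $I=ABB'$ with $A,B$ attaining the maximum. Then (2.2) and (2.1) give

$$\hat g(I)\le g(A)+g(B)+g(B')\le g(I)-\Lambda(I). \tag{2.5}$$

The algorithm maintains a partition of the steps performed so far into intervals, called *segments*, and a set $H$ of expensive steps.

**Algorithm I:** Online Checkpointing for Arbitrary Step Costs

**Start:** There are no segments, and $H=\emptyset$.
**for** $q=1,2,\ldots$

1. Evaluate step $q$ and record $w_q$. **If** $q=l$, **then** start the reversal.
2. Append the segment $\{q\}$. **If** there are now $2c$ segments $I_1,\ldots,I_{2c}$, **then** merge a pair $I_j,I_{j+1}$ that minimizes $\Lambda(I_jI_{j+1})$.
3. Add $q$ to $H$. **If** $|H|=c$, **then** remove a step of least cost from $H$.
4. Keep in checkpoints only $x_0$, the states of $H$, and the last state of each segment.

Each state required in item 4 is either $x_q$ or has been kept before. If no merge has taken place at the turn, all states are stored and nothing is recomputed. Otherwise there are $2c-1$ segments, and we form the *blocks*

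$$Q_u=I_{2u-1}I_{2u}\quad(1\le u<c),\qquad Q_c=I_{2c-1}.$$

The reversal retains $x_0$, the states of $H$, and the last state of each block. It then proceeds as in Proposition 2.2(b), with $c+1$ checkpoints for the gaps in $Q_c$ and $3(c+1)$ checkpoints for all other gaps.

PROPOSITION 2.3 (balance condition). *After every merge, let $\lambda$ be the largest of the values $\Lambda(I_jI_{j+1})$ at which merges have been performed so far. Then*

$$\Lambda(I_j)\le\lambda\quad(1\le j\le2c-1),\qquad\Lambda(I_jI_{j+1})\ge\lambda\quad(1\le j\le2c-3).$$

*Proof.* Each segment is a single step or the result of a merge. This gives the first inequality.

For the second we use induction, starting with $\lambda=0$. Suppose that pair $j^*$ is merged at the value $\mu$. For $j\le j^*$ the new pair $j$ has the old pair $j$ as a prefix, and for $j>j^*$ it equals the old pair $j+1$. If $\mu\ge\lambda$, then $\mu$ is the new value of $\lambda$. All old pairs have value at least $\mu$, and hence so do all new pairs. If $\mu<\lambda$, the induction hypothesis implies $j^*\ge2c-2$. Then each new pair $j\le2c-3$ has the old pair $j$ as a prefix, and the inequality persists. ∎

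THEOREM 2.1 (offline cost with $5c$ checkpoints). *Assume that access to checkpoints is free. For every $c\ge1$, every $l$, and all positive step costs, Algorithm* I *uses at most $5c$ checkpoints and has cost at most $T_c(l)$.*

*Proof.* The forward sweep uses at most $1+(c-1)+(2c-1)=3c-1$ checkpoints. If no merge occurs, the cost is $W\le T_c(l)$. Assume therefore that a merge has occurred.

While a gap in $Q_u$ is reversed, the retained states still needed are $x_0$, at most $c-1$ states of $H$, and the last states of $u-1$ blocks. One of them starts the gap. Thus at most $(2c-3)+3(c+1)=5c$ checkpoints are used for $u<c$, and at most $3c-1$ for $u=c$.

Let $O$ be as in Proposition 2.2(a), so that $|O|\le c-1$. Cut $X$ after each element of $O$. By (2.2), we have $g(Jo)\le f_c(J)+w_o$ for a gap $J$ followed by $o\in O$. Hence the sum $\Phi$ of $g$ over the resulting pieces satisfies

$$\Phi\le f_c(X\setminus O)+w(O).$$

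Let $t_u$ be the number of cuts strictly inside $Q_u$, and let $\Phi_u$ be the sum of $g$ over the pieces into which they divide $Q_u$. Then $\sum_ut_u\le c-1$, and $\sum_u\Phi_u\le\Phi$ by (2.1). With $\lambda$ from Proposition 2.3, we claim that

$$\hat g(Q_u)\le\Phi_u+(t_u-1)\lambda\qquad(1\le u<c). \tag{2.6}$$

*Case* 1 ($t_u=0$). Here $\Phi_u=g(Q_u)$ and $\Lambda(Q_u)\ge\lambda$, so (2.6) follows from (2.5).

*Case* 2 ($t_u\ge1$). Split $Q_u$ between its two segments and at the last of its $t_u$ cuts. This gives at most three intervals, which together contain at most $t_u-1$ cuts in their interiors. Any of these intervals that contains a cut is a prefix of a segment, so its value of $\Lambda$ is at most $\lambda$. By (2.4) and (2.1), the sum of $g$ over these intervals is at most $\Phi_u+(t_u-1)\lambda$. Now (2.2) gives (2.6).

For the last block, (2.4) gives $g(Q_c)\le\Phi_c+t_c\lambda$. Summation yields

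$$\sum_{u<c}\hat g(Q_u)+g(Q_c)\le\Phi+\Big(\sum_ut_u-(c-1)\Big)\lambda\le\Phi.$$

By (2.3), the cost after the turn is at most the left-hand side minus $w(H)$. Since $H$ consists of $c-1$ most expensive steps of $X$, we have $w(H)\ge w(O)$. The total cost is therefore at most $W+f_c(X\setminus O)\le T_c(l)$. ∎

The values of $g$ and the reversals of the gaps are available from the dynamic program of [10]. Hence the schedule can be computed in time polynomial in $l$ and $c$.

### 2.2. Multistage online checkpointing.

With several levels, two new difficulties arise. A checkpoint may cost more than it saves, and overwriting it wastes a write. Both are most severe when a step costs about as much as an access. For $0<\delta\le1$, we call the costs *$\delta$-separated* if

$$|w_i-\pi_k|\ge\delta\pi_k\qquad\text{for all steps } i\text{ and all levels } k. \tag{2.7}$$

We assume (2.7) with a known $\delta$ and remove this assumption at the end of the subsection. Set

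$$\tau=2+\lceil\log_{3/2}(1+1/\delta)\rceil,\qquad M=2\tau-1,\qquad f=f_{\mathbf c},\qquad\hat f=f_{M\mathbf c}.$$

Then $M\ge7$. By (2.2), $\hat f(I)$ is at most the sum of $f$ over any partition of $I$ into at most $M$ intervals.

We replace the capacity constraints at the turn by a *price* $P\ge0$ per checkpoint and define

$$L_P(I)=\min_{O\subseteq I}\big(P|O|+f(I\setminus O)\big).$$

This function is nondecreasing in $P$. It satisfies $L_P(\{q\})=\min(w_q,P)$ and, by (2.1), $L_P(IJ)\ge L_P(I)+L_P(J)$.

List the access costs of the individual checkpoints of $\mathbf c$ as $0=p_1\le p_2\le\cdots\le p_C$, and set $p_j=\infty$ for $j>C$. Let $D(P)=\sum_j\max(P-p_j,0)$. In Proposition 2.2(a) we have $\sum_o\pi(o)\ge P|O|-D(P)$. Therefore

$$T_{\mathbf c}(l)\ge W+L_P(X)-D(P)\qquad\text{for all }P\ge0. \tag{2.8}$$

The algorithm divides $X$ into consecutive *phases*. Each phase has its own checkpoints and three parameters: an upper bound $\pi$ on their access costs, a positive integer $N$, and a price limit $\bar P\le\infty$. It starts at a price $P_0<\bar P$ and may raise the price. A completed phase ends with a stored state, and its checkpoints are not touched again before the turn. The last phase may be interrupted by the stopping criterion.

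Suppose that a phase has so far handled the interval $I$, has performed $\omega$ writes, and holds the states of $S\subseteq I$. Its *gain* at the price $P$ is

$$G_P=L_P(I)-\hat f(I\setminus S)-\pi\omega.$$

We construct two types of phases. For both, the current price $P$ satisfies, after each step,

$$G_P\ge N(P-P_0). \tag{2.9}$$

In the following rules, $q$ is the step just evaluated, and $J$ is the interval strictly between the last stored state and $q$.

**Phase of type A** (no overwriting). Set $\eta=\max\{\delta\pi,(P_0-\pi)/2\}$ and $\theta=\pi+\eta$, and let $\Gamma(J)=L_{P_0}(J)-\hat f(J)$.

1. **If** $\Gamma(J)+w_q\ge\theta$, **then** store $x_q$.
2. **If** $2N$ states are stored, **then** complete the phase with the price $P=\min(P_0+2\eta,\bar P)$.

Until completion, the current price is $P_0$.

PROPOSITION 2.4 (gain without overwriting). *Assume* (2.7). *Let $\pi>0$ be one of the access costs, and let $P_0=\pi$ or $P_0\ge(1+2\delta)\pi$. Then a phase of type* A *satisfies* (2.9).

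*Proof.* If $P_0=\pi$, then $P_0=\theta-\eta$. Otherwise $P_0=\theta+\eta$.

We first show, by induction on the length, that $\Gamma(J)\ge0$ for every prefix $J$ of a gap. This is clear for $J=\emptyset$. For $o\in J$, let $J_{<o}$ be the part of $J$ before $o$. Since $x_o$ was not stored,

$$\Gamma(J_{<o})+w_o<\theta. \tag{2.10}$$

By the induction hypothesis, $w_o<\theta$. It follows that $\nu_o:=P_0-w_o\ge\eta$. This is immediate if $P_0=\theta+\eta$. If $P_0=\pi$, then $w_o<(1+\delta)\pi$, and (2.7) gives $w_o\le(1-\delta)\pi$.

Let $\{o_1<\cdots<o_t\}$ attain the minimum in $L_{P_0}(J)$, and put $\sigma_i=\nu_{o_1}+\cdots+\nu_{o_i}$. For $i\le t$, the set $\{o_1,\ldots,o_{i-1}\}$ attains the minimum for $J_{<o_i}$. Its elements and gaps partition $J_{<o_i}$ into at most $2i-1$ intervals. Hence $\Gamma(J_{<o_i})\ge\sigma_{i-1}$ for $i\le\min(t,\tau)$. For these $i$, (2.10) gives

$$\sigma_{i-1}<\theta\qquad\text{and}\qquad\sigma_{i-1}<\theta-P_0+\nu_{o_i}\le2\nu_{o_i}.$$

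The second inequality implies $\sigma_i\ge\frac32\sigma_{i-1}$. If $t\ge\tau$, we would obtain

$$\theta>\sigma_{\tau-1}\ge(3/2)^{\tau-2}\eta\ge(1+1/\delta)\eta\ge\theta,$$

which is impossible. Thus $2t+1\le M$, and the same partition argument gives $\Gamma(J)\ge\sigma_t\ge0$.

Now let $P\ge P_0$, and let $q$ be a stored state preceded by the gap $J$. Then

$$L_P(Jq)-\hat f(J)\ge\Gamma(J)+\min(w_q,P)\ge\min(\theta,P).$$

The last gap contributes a nonnegative amount, so $G_P\ge\omega\min(\eta,P-\pi)\ge0$. This proves (2.9) before completion. At completion, $\omega=2N$ and $\min(\eta,P-\pi)\ge(P-P_0)/2$, which proves (2.9) again. ∎

Once the price is much larger than $\pi$, overwriting becomes affordable. For this situation we use a variant of $\Lambda$ that is monotone under inclusion:

$$\Delta(I)=\max\{\,f(AB)-f(A)-f(B)\;:\;AB\text{ is a subinterval of }I\,\}.$$

The arguments for (2.4) and (2.5), the latter now with four intervals, give

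$$f(I)\le\sum_{i=0}^tf(A_i)+t\Delta(I)\quad\text{if }I=A_0\cdots A_t,\qquad\hat f(I)\le f(I)-\Delta(I). \tag{2.11}$$

For a state $s$ stored in the current phase, let $J^-$ and $J^+$ be the gaps before and after it. The *value* of $s$ is $v(s)=\max\{w_s,\Delta(J^-sJ^+)\}$.

**Phase of type B** (with overwriting). Set $m=32N$ and $\lambda=P_0/4$. The current price is $P=4\lambda$.

1. **If** $\max\{w_q,\Delta(Jq)\}>\lambda$, **then** store $x_q$.
2. **If** $m$ states are stored, **then** choose among them a state $s$ of least value and proceed as follows.
   - **If** $v(s)>\lambda$, **then** raise $\lambda$ to $\min(2v(s),\bar P/4)$.
   - **If** $\lambda=\bar P/4$, **then** complete the phase, **else** delete $x_s$.

PROPOSITION 2.5 (gain with overwriting). *If $P_0\ge64\pi$, then a phase of type* B *satisfies* (2.9). *This includes the case $P_0=\pi=0$.*

*Proof.* A gap is extended, or two gaps are merged, only if the result $J$ satisfies

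$$\Delta(J)\le\lambda\qquad\text{and}\qquad w_i\le\lambda\quad\text{for all }i\in J.$$

Hence these inequalities hold for all gaps at all times. A state has value greater than $\lambda$ when it is stored, and its value never decreases. A raise sets $\lambda$ to at most twice the least value. Hence $v(s)\ge\lambda/2$ for all $s\in S$.

Let $J$ be a gap and $O\subseteq J$. Cutting before and after each element of $O$ and using (2.11), we find

$$f(J)\le f(J\setminus O)+3\lambda|O|. \tag{2.12}$$

In particular, $L_P(J)\ge f(J)\ge\hat f(J)$.

Next consider $Q=J^-sJ^+$ for a stored state $s$. We claim that

$$L_P(Q)\ge\hat f(J^-)+\hat f(J^+)+\lambda/2. \tag{2.13}$$

Let $O$ attain the minimum in $L_P(Q)$. If $O\neq\emptyset$, then (2.1) and (2.12) give $L_P(Q)\ge f(J^-)+f(J^+)+\lambda|O|$. If $O=\emptyset$, then $L_P(Q)=f(Q)$. By (2.1) and (2.11), this exceeds $\hat f(J^-)+\hat f(J^+)$ by at least $w_s$ and by at least $\Delta(Q)$, hence by at least $v(s)$. This proves (2.13).

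The intervals $Q$ belonging to the first, third, fifth, ... stored state are disjoint. The remaining stored states, and the remaining gap if there is one, contribute nonnegative amounts. Therefore

$$G_P\ge|S|\lambda/4-\pi\omega.$$

A state is never deleted while $\lambda$ has the value at which that state was stored. Consequently, $\omega=|S|$ before the first raise. Since $\pi\le\lambda/16$, we then have $G_P\ge0$, which is (2.9).

For the same reason, at most $m$ writes occur for each value of $\lambda$. Each raise that does not complete the phase at least doubles $\lambda$. If $\pi>0$, the initial value $\lambda_0$ is at least $16\pi$, and so

$$\pi\omega\le\pi m\big(1+\lfloor\log_2(\lambda/\lambda_0)\rfloor\big)\le\pi m\lambda/\lambda_0\le m\lambda/16.$$

The bound $\pi\omega\le m\lambda/16$ is trivial for $\pi=0$. After the first raise we have $|S|\ge m-1$, and thus

$$G_P\ge(m-1)\lambda/4-m\lambda/16\ge m\lambda/8=NP.\qquad∎$$

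The complete algorithm brings slower checkpoints into use as the price reaches their access costs.

**Algorithm II:** Multistage Online Checkpointing

**Start:** Set $P=0$.
**for** $N=2,4,8,\ldots$

1. Set $\pi=p_{N/2}$ and $\bar P=p_N$.
2. **While** $P<\bar P$, run a new phase with $P_0=P$. It is of type A if $P<64\pi$ and of type B otherwise.

The stopping criterion is tested after each step, before the rule of the current phase is applied. When it holds, the reversal is completed as in Proposition 2.2(b) with $\mathbf d=M\mathbf c$. For the first $N>C$ we have $\bar P=\infty$, so the loop never advances beyond this $N$.

THEOREM 2.2 (offline cost on a storage hierarchy). *Consider a storage hierarchy with a free first level, and assume that the costs are $\delta$-separated for a given $\delta\in(0,1]$. Let $K$ be an integer with $K\ge200+12\log_2(1/\delta)$. Then, for every $l$, Algorithm* II *runs with capacities $K\mathbf c$ and has cost at most $T_{\mathbf c}(l)$.*

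*Proof.* Each pass of the loop starts with $P=\pi$. Unless the pass ends earlier, its phases of type A start with $P-\pi=0,\,2\delta\pi,\,4\delta\pi,\ldots$. Hence Propositions 2.4 and 2.5 apply. A pass contains at most $7+\log_2(1/\delta)$ phases of type A and at most one of type B. It therefore needs at most $N(46+2\log_2(1/\delta))$ checkpoints.

Regard $K\mathbf c$ as $K$ copies of each checkpoint of $\mathbf c$. The pass with parameter $N$ uses copies of the checkpoints $j$ with $N/4<j\le N/2$. There are at least $N/4$ such indices, their access costs are at most $\pi$, and different passes use different indices. Thus $\lceil184+8\log_2(1/\delta)\rceil$ copies suffice for the forward sweep. One further copy accommodates $x_0$, and the reversal uses $M\le9+4\log_2(1/\delta)$ copies. The total is at most $K$.

Let $P$ be the price at the turn. Completed phases end with stored states, so no gap meets two phases. Each stored state is read once from its checkpoint. By Proposition 2.2(b), the superadditivity of $L_P$, and (2.8), the total cost is at most

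$$W+\sum_{\text{phases}}\big(\hat f(I\setminus S)+\pi\omega\big)\le W+L_P(X)-\sum_{\text{phases}}G_P\le T_{\mathbf c}(l)+D(P)-\sum_{\text{phases}}G_P.$$

Consider a phase that has moved the price from $P_0$ to $P_1\le P$. Since $P_1\le p_N$, the function $D$ has slope at most $N$ on $[P_0,P_1]$. Hence (2.9) gives

$$G_P\ge G_{P_1}\ge N(P_1-P_0)\ge D(P_1)-D(P_0).$$

These differences sum to $D(P)-D(0)=D(P)$, which proves the assertion. ∎

For example, suppose that all steps cost 1 and that every access cost is at most $2/3$ or at least 2. Then $K=212$ suffices, regardless of the number of levels and their capacities. Rounding extends the theorem to costs that are not separated.

COROLLARY 2.3 (arbitrary costs). *Let $0<\varepsilon\le1$, and let $K\ge224+12\log_2(1/\varepsilon)$ be an integer. For every storage hierarchy with a free first level there is an online algorithm with capacities $K\mathbf c$ whose cost is at most $(1+\varepsilon)T_{\mathbf c}(l)$ for all $l$ and all positive step costs.*

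*Proof.* Let $\rho=\sqrt{1+\varepsilon}$. Round each step cost up to an odd integer power of $\rho$. For each level with $\pi_k>0$, scale $a_k$ and $b_k$ by a common factor so that $\pi_k$ is rounded up to an even integer power of $\rho$. The cost of every operation is multiplied by a factor in $[1,1+\varepsilon]$. The rounded costs are $\delta$-separated with $\delta=1-1/\rho\ge\varepsilon/4$. Run Algorithm II on the rounded costs and apply Theorem 2.2. ∎

## 3. Lower bounds.

In this section the online algorithm may be randomized, may recompute states before the turn, and may know all step costs in advance. Only the number of steps is hidden from it.

### 3.1. Free checkpoints.

For two suitable lengths, nearly optimal schedules need incompatible spacings of their checkpoints in the same part of the trajectory.

THEOREM 3.1 (additional memory is necessary). *There are constants $\varepsilon_0>0$ and $c_0$ such that the following holds for $c\ge c_0$. Let $z=\lfloor c^2/4\rfloor$, let $w_i=1$ for $i\le z$ and $w_i=2$ for $i>z$, and set*

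$$l_1=\lfloor c^2/2\rfloor,\qquad l_2=z+\lfloor(c-1)^2/2\rfloor.$$

*Then every online algorithm with at most $(1+\varepsilon_0)c$ free checkpoints has expected cost greater than $(1+\varepsilon_0)T_c(l)$ for $l=l_1$ or for $l=l_2$.*

*Proof.* Suppose not. Then there is a sequence $c\to\infty$ with algorithms that use $C=c+o(c)$ checkpoints and have expected cost at most $(1+o(1))T_c(l_i)$ for $i=1,2$. We call the execution with $l=l_i$ *run $i$*. With the same random choices, the two runs agree until $x_{l_1}$ is first computed. Put $z_1=0$, $z_2=z$, $Z_i=\{z_i+1,\ldots,l_i\}$, and $W_i=w_1+\cdots+w_{l_i}$.

*Step* 1 (offline cost). With $c$ checkpoints, the binomial schedule [9] reverses up to $\binom{c+2}{2}-1$ steps and evaluates each at most twice. This covers $l_1$. For $l_2$, advance to $x_z$, reverse $Z_2$ in this way with $c-1$ checkpoints, and then reverse the first $z$ steps. In both cases,

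$$T_c(l_i)\le3W_i-w(Z_i)=O(c^2).$$

Let $S_i$ be the set of states held at the turn of run $i$, including the register, so that $|S_i|\le C+1$. Each step outside $S_i$ is evaluated both before and after the turn. Let $Y_i$ be the set of those that are evaluated exactly twice. Run $i$ costs at least $3W_i-w(Y_i)-O(c)$. Hence

$$\mathbb E\,[\,w(Z_i)-w(Y_i)\,]\le o(c^2). \tag{3.1}$$

*Step* 2 (structure of $Y_i$). For $y\in Y_i$, trace the input of its second evaluation back through evaluations, reads, and writes to the turn. This leads to an *origin* $o(y)\in S_i$ with $o(y)<y$. If $y'\in Y_i$ and $o(y)<y'<y$, the trace passes through the second evaluation of $y'$, so $o(y')=o(y)$. Let $o_1<\cdots<o_h$ be the origins, and put $o_{h+1}=l_i$. It follows that the set of steps with origin $o_j$ is

$$Y^j=Y_i\cap(o_j,o_{j+1}]. \tag{3.2}$$

Consider the moment just after the second evaluation of the largest element of $Y^j$. The other states of $Y^j$ will not be computed again and have not been delivered, so they occupy checkpoints. For each $j'<j$, choose $y\in Y^{j'}$. Either $x_y$ or a state on its trace occupies a further checkpoint, and these states are distinct for distinct $j'$. Therefore

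$$|Y^j|\le C+2-j,\qquad|Y_i|\le\tfrac12(C+1)(C+2)=\tfrac12c^2+o(c^2). \tag{3.3}$$

In run 2, trace each origin $o_j\le l_1$ further back to the moment at which $x_{l_1}$ was first computed. This leads to a state $s\in S_1$ with $s\le o_j$. The steps in $(s,o_j]$ are evaluated at least twice before the turn of run 2, so none of them belongs to $Y_2$. Replacing $o_j$ by $s$ preserves (3.2). We may thus assume that in both runs all $o_j\le l_1$ belong to $S_1$.

*Step* 3 (positions of the origins). We always have $w(Y_1)\le w(Z_1)$, and (3.3) gives $w(Y_2)\le w(Z_2)+o(c^2)$. By (3.1), we can therefore fix the random choices so that $w(Y_i)=w(Z_i)+o(c^2)$ for both $i$. Since $Y_1\subseteq Z_1$ and $w(Y_2)=2|Y_2|-|Y_2\setminus Z_2|$, it follows with (3.3) that $Y_i$ and $Z_i$ differ in $o(c^2)$ elements. In particular, $|Y_i|=c^2/2+o(c^2)$.

Setting $Y^j=\emptyset$ for $j>h$, we conclude that the nonnegative numbers $C+2-j-|Y^j|$, $1\le j\le C+1$, have sum $o(c^2)$. Hence $h=c+o(c)$. Together with (3.2), this also gives, uniformly in $j\le h$,

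$$\max(o_j-z_i,0)=cj-\tfrac12j^2+o(c^2), \tag{3.4}$$

and

$$\sum_{j\le h:\;o_j\ge z_i}\big|\,o_{j+1}-o_j-(c-j)\,\big|=o(c^2). \tag{3.5}$$

*Step* 4 (contradiction). Let $V=[0.26c^2,0.32c^2]$. Call a pair of consecutive elements of $S_1$ in $V$ *exceptional* if their distance lies outside $[0.59c,0.7c]$. In run 1, (3.4) shows that $o_j\in V$ implies $0.6c-o(c)\le c-j\le\sqrt{0.48}\,c+o(c)$. Moreover, all but $o(c)$ elements of $S_1$ are origins of run 1. By (3.5), there are only $o(c)$ exceptional pairs.

In run 2, (3.4) shows that $[o_j,o_{j+1}]\subseteq V$ for $0.02c\le j\le0.07c$. By (3.5), all but $o(c)$ of these intervals have length in $[0.92c,c]$. Their endpoints belong to $S_1$, and such a length is not a sum of numbers from $[0.59c,0.7c]$. Hence each of these $0.05c-o(c)$ intervals contains an exceptional pair. This is a contradiction. ∎

### 3.2. Multistage storage.

When writes have a cost, no fixed memory factor removes the gap for all step costs.

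THEOREM 3.2 (the logarithm is necessary). *For every integer $K\ge1$ there are a two-level hierarchy $\mathbf c$ and a sequence of step costs in $[1,2]$ with the following properties. The costs are $2^{-4K-7}$-separated, and every online algorithm with capacities $K\mathbf c$ has expected cost greater than $(1+2^{-6K-12})\,T_{\mathbf c}(l)$ for some $l$.*

*Proof.* Let $R=4K+8$ and let $m$ be large. The constants in $O(\cdot)$ depend only on $K$. Choose $c_1=m$, $c_2=m^2+Rm$, $a_2=1$, and $b_2=0$. The steps form $R$ consecutive batches of $m^2$ steps. Each step of batch $j$ costs $1+v_j$, where $v_j=2^{j-R}$. The costs are $v_1$-separated, and $v_1=2^{-4K-7}$. Run $i$ stops at the end of batch $i$. Let $W_i$ be the sum of its step costs and $T_i$ its optimal offline cost.

An offline schedule for run $i$ can write to level 2 all states of batch $i$ and every $m$th earlier state. Using level 1, it reverses the gaps with one further evaluation per step. Hence

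$$T_i\le2W_i-m^2v_i+Rm. \tag{3.6}$$

For an online algorithm, let $n_j$ be the number of states of batch $j$ that are in level 2 when the last state of this batch is first computed. This number is the same in all runs $i\ge j$. Let $E$ be the set of steps evaluated only once in run $i$. The cost $U_i$ of this run satisfies

$$U_i\ge2W_i-w(E)+\sum_{j\le i}n_j.$$

A state of $E$ must be held from its computation until its delivery. Therefore $E$ contains at most $n_j+Km+1$ steps of batch $j$, and $|E|\le Km^2+O(m)$. Using these two bounds, the second together with $\sum_jv_j\le2$, we obtain

$$2W_i-U_i\le\sum_{j\le i}n_jv_j+O(m), \tag{3.7}$$

$$2W_R-U_R\le(K+2)m^2-\sum_{j\le R}n_j+O(m). \tag{3.8}$$

Suppose that $\mathbb E\,U_i\le T_i+m^2v_1/2$ for all $i$. Then (3.6) gives

$$2W_i-\mathbb E\,U_i\ge m^2v_i/2-O(m). \tag{3.9}$$

Combining (3.9) with (3.7) and dividing by $v_i$ yields $\sum_{j\le i}2^{j-i}\,\mathbb E\,n_j\ge m^2/2-O(m)$. Summing over $i$, we get

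$$\sum_{j\le R}\mathbb E\,n_j\ge Rm^2/4-O(m)=(K+2)m^2-O(m).$$

Now (3.8) gives $2W_R-\mathbb E\,U_R\le O(m)$. For large $m$ this contradicts (3.9), because $v_R=1$.

Thus $\mathbb E\,U_i>T_i+2^{-R}m^2$ for some $i$. For large $m$ we have $T_i\le2W_i\le4Rm^2$. Since $4R\le2^{R/2}$, the ratio $\mathbb E\,U_i/T_i$ exceeds $1+2^{-3R/2}=1+2^{-6K-12}$. ∎

Consequently, the smallest memory factor for which the conclusion of Theorem 2.2 can be achieved is $\Theta(\log(1/\delta))$ as $\delta\to0$. For Corollary 2.3 it is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.

## 4. Conclusion and outlook.

For states of equal size, we have determined up to constant factors the memory that an online algorithm needs in the worst case to compete with the offline optimum. With free checkpoints, the factor required for arbitrary step costs lies between $1+\varepsilon_0$ and 5. On storage hierarchies with a free level, the best worst-case relative gap decreases exponentially with the memory factor. For $\delta$-separated costs, it vanishes once the factor is of order $\log(2/\delta)$.

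These results do not replace the algorithms of [17, 18] for uniform steps and equal memory, and we report no numerical experiments. The constants for Algorithm II are large and have not been optimized. That algorithm also needs the exact offline costs of polynomially many subintervals. We do not claim a polynomial-time method for computing them when nonuniform steps and several levels are combined. The best constant in Theorem 2.1 remains open, as does the best runtime ratio without additional memory.
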